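# Generalized Linear Bandits on Shifted Arm Sets

Claude

*Autonomous unpublished manuscript*

## 1 Model and question

Fix $d\ge2$, and let $B$ and $S$ be the closed unit ball and the unit sphere of $\mathbb R^d$. The arms form a nonempty compact set $A\subset 2B$. The link belongs to the class $M$ of nondecreasing 1-Lipschitz functions $\mu:\mathbb R\to\mathbb R$. No lower bound $c_\mu$ on its slope is assumed. Playing $x_t\in A$ yields
$$R_t=\mu(x_t\cdot\theta_*)+\eta_t ,$$
where the $\eta_t$ are independent standard Gaussians. The agent knows $A$, $\mu$, the horizon $T$, and that $|\theta_*|=1$.

We call $x\cdot\theta$ the index of the arm $x$, and write $h_A(\theta)=\max_{x\in A}x\cdot\theta$. The best $c_\mu$ independent regret on $A$ is
$$\mathrm{Reg}_T(A)=\sup_{\mu\in M}\ \inf_{\text{algorithms}}\ \sup_{\theta_*\in S}\ \mathbb E\sum_{t=1}^T\big[\mu(h_A(\theta_*))-\mu(x_t\cdot\theta_*)\big].$$

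Zimmert [1] proves a lower bound of order $T^{3/5}$ for arms on the unit circle. For $A=S$, he proposes an upper bound with exponent $\frac{d+1}{d+3}$. In both cases the arms and the parameters lie on spheres with the same centre. Adding a common vector $a$ to all arms changes neither their ranking nor the shape of the arm set. **Does the hardness survive such a shift?**

For almost every shift it does not: the exponent falls at least to that of dimension $d-1$. To state this, put $\epsilon_0=T^{-2/(d+3)}$ and
$$g_T=\begin{cases}\sqrt{T\log T}&d=2,\\ T^{\frac d{d+2}}&d\ge3,\end{cases}\qquad
r_T(\delta)=\begin{cases}T^{\frac{d+1}{d+3}}&\delta\le\epsilon_0,\\ \delta^{-\frac14}\sqrt{T\log(e\delta/\epsilon_0)}&\delta>\epsilon_0,\ d=2,\\ \delta^{-\frac1{d+2}}\,T^{\frac d{d+2}}&\delta>\epsilon_0,\ d\ge3.\end{cases}$$
Call $A$ *round* if $h_A$ equals a constant $b>0$ on a subset of $S$ of positive measure. Geometrically, the boundary of the convex hull of $A$ then shares a set of positive area with a sphere centred at the origin.

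For compact $A\subset B$ in fixed dimension, with known link and norm, we prove the following.

- **Only round sets have the worst rate.** If $A$ is round, $\mathrm{Reg}_T(A)$ has order $T^{(d+1)/(d+3)}$ as $T\to\infty$. Otherwise it is $o(T^{(d+1)/(d+3)})$ (Theorems 1 and 7).
- **Almost every shift removes one dimension from the worst case.** For every $A$ and almost every $a\in B$, we have $\mathrm{Reg}_T(A+a)=O_{A,a}(g_T)$. For $A=S$, this is the exact order whenever $0<|a|\le\frac1{10}$ (Theorems 2 and 5).
- **The size of the shift has an exact price.** If $a$ is uniform on $\delta B$, with $\delta\le\frac1{10}$ and $T\ge T_0(d)$, then $\sup_A\mathbb E\,\mathrm{Reg}_T(A+a)$ equals $r_T(\delta)$ up to factors depending only on $d$ (Theorems 2 and 6).
- **Both pieces of knowledge are needed.** If either the link or the norm is unknown, the rate on $S+a$ remains $T^{(d+1)/(d+3)}$ for all $|a|\le\frac1{10}$ (Proposition 3).

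In particular, moving the circle of [1] by an arbitrarily small fixed amount turns $T^{3/5}$ into $\sqrt{T\log T}$, even though the link is chosen after the shift. Analytic curves give a sequence of intermediate exponents $\frac7{13},\frac59,\dots$ (Proposition 13).

**Earlier work.** The bounds of Filippi et al. [2] require $c_\mu>0$. Later results weaken this dependence through conditions on the link, such as the logistic form [3] or a polynomial lower bound on increments [4]. Rajaraman et al. [5] study a known link and a unit-norm parameter on the centred ball in high dimension. Flat parts of the link also drive the lower bounds in [6, 7].

Polytope approximation [8, 9] gives the upper bound $T^{(d+1)/(d+3)}$ for all arm sets. The covering numbers of [10, 11] bound regret through the number of arms needed to include a near-optimal one. Applied to the indices, both approaches are invariant under shifts, so they cannot detect the effect studied here.

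Theorem 6 is a smoothed analysis in the sense of [12]. The bandit smoothing of [13] perturbs every context afresh in every round, whereas we use a single random vector.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend only on $d$, unless a subscript indicates more. No constant depends on $\mu$.

## 2 Lower bounds that are free of $c_\mu$

**Theorem 1.** *If $A\subset B$ is round, then $\mathrm{Reg}_T(A)\gtrsim_A T^{(d+1)/(d+3)}$ for all sufficiently large $T$.*

**Theorem 2.** *Let $T\ge T_0(d)$ and $0<\delta\le\frac1{10}$.*

*(a) If $d=2$ and $|a|=\delta$, then $\mathrm{Reg}_T(S+a)\gtrsim r_T(\delta)$.*

*(b) If $d\ge3$, then $\mathrm{Reg}_T(S+a)\gtrsim g_T$ for all $a\in B$. Moreover, some compact $A\subset S$, depending on $\delta$ and $T$, satisfies $\mathrm{Reg}_T(A+a)\gtrsim r_T(\delta)$ for all $|a|\le\delta$.*

**Proposition 3.** *Let $|a|\le\frac1{10}$ and $T\ge T_0(d)$. Suppose that $\mu\in M$ is hidden from the agent, or that $\mu$ is known but $\theta_*$ ranges over $B$. In either model, the worst-case minimax regret on $S+a$ is $\asymp T^{(d+1)/(d+3)}$.*

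The proofs use the standard many-armed lower bound argument [14].

**Lemma 4.** *Let $0<\epsilon\le1$ and $N\ge4$. Let the mean payoff $f:A\to[0,\epsilon]$ be random, with $\max f=\epsilon$ and $\mathbb P(f(x)>0)\le1/N$ for every $x$. Then every algorithm has average regret at least $\frac18\min\{T\epsilon,N/\epsilon\}$.*

*Proof.* Consider the first $n=\min\{T,\lfloor N/\epsilon^2\rfloor\}$ rounds, and set $V=(n\epsilon)^{-1}\sum_{t\le n}f(x_t)\in[0,1]$. Let $P_0$ be the law of the interaction when all means are zero. Averaged over $f$, we have $\mathbb E_0V\le1/N$ and
$$\mathrm{KL}(P_0\|P_f)=\tfrac12\mathbb E_0\sum_{t\le n}f(x_t)^2\le\frac{n\epsilon^2}{2N}\le\tfrac12 .$$
The inequalities of Pinsker and Jensen show that the average of $\mathbb E_fV$ is at most $\frac14+\frac12$. The regret is therefore at least $n\epsilon/4$. ∎

We apply this with the link
$$\mu(s)=\min\{\epsilon,\max\{0,s-b+\epsilon\}\}.$$
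It suffices to find a level $b$ and a random $\theta$ such that
$$h_A(\theta)\ge b,\qquad \mathbb P(x\cdot\theta>b-\epsilon)\le1/N\quad\text{for all }x\in A. \tag{1}$$
If $N\ge4$ and $N\gtrsim T\epsilon^2$, the regret is $\gtrsim T\epsilon$.

*Proof of Theorem 1.* Let $E=\{\theta\in S:h_A(\theta)=b\}$ have positive measure, where $b>0$. Put $\epsilon=\epsilon_0$ and $r=\sqrt\epsilon$.

Suppose that $\theta\in E$, $x\in A$ and $x\cdot\theta>b-\epsilon$. Write $x=(x\cdot\theta)\theta+q\omega$, with $q\ge0$ and a unit vector $\omega\perp\theta$. If $\theta'\in S$ satisfies $|\theta'-\theta|\le r$ and $\omega\cdot\theta'\ge r/2$, then
$$x\cdot\theta'>b-\tfrac32\epsilon+\tfrac12qr .$$
When $q\ge3r$, all these $\theta'$ lie outside $E$. They occupy at least a fraction $c$ of the $r$-neighbourhood of $\theta$ in $S$.

Let $E_r$ consist of the points of $E$ at which $E$ occupies more than a fraction $1-c$ of that neighbourhood. By Lebesgue's density theorem, $E_r$ has at least half the measure of $E$ when $r$ is small. For $\theta\in E_r$ we must have $q<3r$, and hence $|x-b\theta|\le4r$. A uniform $\theta\in E_r$ therefore satisfies (1) with $N\gtrsim_A\epsilon^{-(d-1)/2}=T\epsilon^2$. ∎

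*Proof of Theorem 2.* We treat three ranges.

**Small shifts.** Suppose $|a|\le\delta\le K\epsilon_0$ for a constant $K$. Take the arm set $S+a$, a uniform $\theta\in S$, $b=1-\delta$ and $\epsilon=\epsilon_0$. For $x\in S$, the inequality $(x+a)\cdot\theta>b-\epsilon$ forces $|x-\theta|^2\le4\delta+2\epsilon$. Thus $N\gtrsim_K\epsilon^{-(d-1)/2}=T\epsilon^2$, which gives the bound $r_T(\delta)$ in this range.

For $\delta>\epsilon_0$, put $\epsilon=r_T(\delta)/T$, $u=\delta/\epsilon_0$ and $\Lambda=\log(eu)$. Direct substitution gives $\epsilon\le\delta$ and
$$\begin{aligned}
T\epsilon^2&=\delta^{-1/2}\Lambda,\qquad \delta/\epsilon=u^{5/4}\Lambda^{-1/2}&&(d=2),\\
T\epsilon^2&=\delta^{-1/2}\epsilon^{-(d-2)/2}&&(d\ge3).
\end{aligned}\tag{2}$$

**Larger shifts, $d=2$.** We may assume $u\ge K$ for a large constant $K$. Measure angles from $-a$. If the parameter has angle $\varphi$, the arm at angle $\psi$ on the shifted circle has index $\cos(\psi-\varphi)-\delta\cos\varphi$.

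Set $b=1-\delta+\epsilon$ and $\varphi_0=2\sqrt{\epsilon/\delta}$. Let $\log\varphi$ be uniform on $[\log\varphi_0,0]$. By (2), this interval has length $\gtrsim\Lambda$. The best index is $1-\delta+2\delta\sin^2(\varphi/2)\ge b$.

An index exceeds $b-\epsilon$ only if
$$\left|\sin\tfrac{\psi-\varphi}2\right|<\sqrt\delta\,\sin\tfrac\varphi2 .$$
For $\psi\in(-\pi,\pi]$, this implies $|\psi/\varphi-1|\le\frac\pi2\sqrt\delta\le\frac12$. For each arm it therefore confines $\log\varphi$ to an interval of length $\lesssim\sqrt\delta$. Hence (1) holds with $N\gtrsim\delta^{-1/2}\Lambda=T\epsilon^2$, and $N\ge4$ if $K$ is large.

**Larger shifts, $d\ge3$.** On $S+a$, take $b=1$ and let $\theta$ be uniform on an equator orthogonal to $a$. Then (1) holds with $N\gtrsim\epsilon^{-(d-2)/2}$ for every small $\epsilon$. The choice $\epsilon=T^{-2/(d+2)}$ gives the bound $g_T$ for all $a\in B$. This also settles the case $\delta\ge\frac1{100}$.

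Now let $\epsilon_0<\delta<\frac1{100}$, take $\epsilon$ as in (2), and put $\alpha=2\sqrt\delta$. Choose $\gtrsim\alpha^{-(d-1)}$ points $e_j\in S$ at mutual angles at least $8\alpha$. For a unit vector $\omega\perp e_j$, write
$$p_{j,\omega}(t)=e_j\cos t+\omega\sin t .$$
Let $A$ consist of all points $p_{j,\omega}(\alpha)$, so that $A$ is a union of small rings.

Fix $|a|\le\delta$, and draw $j$ and $\omega$ uniformly. Under the parameter $p_{j,\omega}(t)$, the arm $p_{j,\omega}(\alpha)+a$ has index $\cos(t-\alpha)+a\cdot p_{j,\omega}(t)$. This is at least $b:=\cos\alpha$ at $t=\alpha$, and at most $b$ at $t=3\alpha$. Let $\theta=p_{j,\omega}(t)$ for the first $t\in[\alpha,3\alpha]$ at which it equals $b$.

Arms on other rings have index at most $b+\cos4\alpha-\cos2\alpha\le b-\delta\le b-\epsilon$. The arm $p_{j,\omega'}(\alpha)+a$ on the same ring has index
$$b-\tfrac12\sin\alpha\,\sin t\,|\omega-\omega'|^2 .$$
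Thus (1) holds with $N\gtrsim\alpha^{-(d-1)}(\alpha^2/\epsilon)^{(d-2)/2}\asymp T\epsilon^2$. This exceeds $4$ for $T\ge T_0(d)$. ∎

*Proof of Proposition 3.* Take $\epsilon=\epsilon_0$ and a uniform $\omega\in S$. If the link is hidden, use $\theta=\omega$ and $b=1+a\cdot\omega$. If the norm is hidden, use $b=\frac9{10}$ and $\theta=b\omega/(1+a\cdot\omega)$.

In both cases $\frac9{11}\le|\theta|\le1$, and the mean of the arm $x+a$ is
$$\max\{0,\epsilon-\tfrac12|\theta||x-\omega|^2\}.$$
Lemma 4 applies with $N\gtrsim\epsilon^{-(d-1)/2}$. For the upper bound, run MOSS (Section 3.1) on the $\lesssim\epsilon^{-(d-1)/2}$ arms of Lemma 9(c), shifted by $a$. ∎

## 3 Upper bounds, uniform in $\mu$, for phased Explore-then-Commit

### 3.1 Assumptions and algorithm

In this section:

- the arm set is $A+a$, with $A\subset B$ compact and $a\in B$;
- the arm set, link and horizon are known, and $|\theta_*|=1$;
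- the noise may be any i.i.d. centred 1-subgaussian sequence;
- no restriction is placed on computation.

For an arm set $W$, a *cover of level $b$* with accuracy $\epsilon$ is a subset $Q_b\subset W$ such that
$$\theta\in S,\quad h_W(\theta)\ge b\quad\Longrightarrow\quad x\cdot\theta\ge b-\epsilon\ \text{ for some }x\in Q_b .$$
Let $N_b(W,\epsilon)$ be the least size of such a cover, and let $N(W,\epsilon)=\max_bN_b(W,\epsilon)$. The cover only has to approach the level $b$, which may be far below $h_W(\theta)$. This makes its size sensitive to shifts.

Our subroutine is MOSS [15]. On $k$ arms with gaps at most $4$, its expected regret in $m\ge k$ rounds is at most $43\sqrt{km}$ [16, Theorem 9.1].

Fix $0<\epsilon\le1$, put $N=N(A+a,\epsilon)$, and choose covers $Q_b$ of size at most $N$. For a payoff value $v$, let $Q(v)=Q_b$, where $b$ is the least point of $[-2,2]$ with $\mu(b)\ge v$. If no such point exists, let $Q(v)$ be empty.

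Put $\Delta_j=2^j\epsilon$, and choose $J$ with $\Delta_J\in[1,2)$. Start from $v_{J+1}=\mu(0)$ and an arbitrary arm $z_{J+1}$. For $j=J,\dots,0$, do the following.

1. Let $W_j$ consist of $z_{j+1}$ and the sets $Q(v_{j+1}+i\Delta_j)$ for $i=-6,\dots,6$.
2. Make $2j+2$ fresh runs of MOSS on $W_j$. Each has length $m_j=\lceil C_0N/\Delta_j^2\rceil$, where $C_0$ is a large absolute constant.
3. Let $v_j$ be the median of the average payoffs of the first $2j+1$ runs. Let $z_j$ be the arm played in a uniformly random round of the last run.

Then commit to $z_0$. The procedure is cut off at time $T$.

### 3.2 Results

**Theorem 5.** *For every compact $A\subset B$ and almost every $a\in B$,*
$$\mathrm{Reg}_T(A+a)=O_{A,a}(g_T).$$
*For $A=S$ this holds for every nonzero $a\in B$.*

**Theorem 6.** *Let $A\subset B$ be compact, $0<\delta\le1$ and $T\ge1$. If $a$ is uniform on $\delta B$, then*
$$\mathbb E\,\mathrm{Reg}_T(A+a)\lesssim r_T(\delta).$$

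**Theorem 7.** *Every compact $A\subset B$ satisfies $\mathrm{Reg}_T(A)\lesssim T^{(d+1)/(d+3)}$. If $A$ is not round, then $\mathrm{Reg}_T(A)=o(T^{(d+1)/(d+3)})$.*

The expectation in Theorem 6 is well defined, since $\mathrm{Reg}_T(A+a)$ is continuous in $a$ by Pinsker's inequality.

We first reduce regret to covers. This reduction is only a tool, related to those of [10, 11]. The main step is Lemma 11, which bounds the size of a cover by the near-tangencies between the arm set and a sphere centred at the origin.

**Lemma 8.** *The algorithm has expected regret $\lesssim T\epsilon+N/\epsilon$.*

*Proof.* We let all phases finish, which can only increase the regret. Let $v_*$ be the optimal mean, and let $G_j$ be the gap of the best arm of $W_j$.

We have $|W_j|\le14N$. For large $C_0$, conditionally on the past, a run in phase $j$ has expected average gap at most $G_j+\Delta_j$. Its average payoff differs from $v_*-G_j$ by at most $\Delta_j/16$ in expected absolute value. By Markov's inequality and a union bound over sets of $j+1$ runs, the conditional probability that $|v_j-(v_*-G_j)|>\Delta_j$ is at most
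$$2^{2j+1}16^{-(j+1)}\le4^{-j}.$$

Let $E_j$ be the event $|v_j-v_*|\le3\Delta_j$. The event $E_{J+1}$ always holds. On $E_{j+1}$, one of the values $v$ in step 1 lies in $(v_*-\Delta_j,v_*]$. The set $Q(v)$ then contains an arm of mean at least $v-\epsilon$, so $G_j\le2\Delta_j$. Consequently $\mathbb P(E_{j+1}\setminus E_j)\le4^{-j}$.

Let $F_i$ be the event that $i$ is the largest index for which $E_i$ fails. It has probability at most $4^{-i}$, it is determined before the last run of phase $i$, and it implies $G_i\le2\Delta_i$. Since $z_k\in W_{k-1}$, the expectation of $G_{k-1}$ given the history before the last run of phase $k$ is at most $G_k+\Delta_k$. Iterating gives $\mathbb E[G_j\mathbf 1_{F_i}]\le4\Delta_i4^{-i}$ for $j<i$. Therefore
$$\mathbb EG_j\le2\Delta_j+\sum_{i>j}4\Delta_i4^{-i}\le10\Delta_j .$$
The regret is at most $11T\epsilon+\sum_j11(2j+2)m_j\Delta_j\lesssim T\epsilon+N/\epsilon$. ∎

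The next construction is due to Dudley [8] and to Bronshteyn and Ivanov [9]. For $y\in2S$, let $x_y$ be the nearest point of $\operatorname{conv}A$, and let $\theta_y=(y-x_y)/|y-x_y|$.

**Lemma 9.** *(a) The pairs $(x_y,\theta_y)$ are exactly the pairs $(x,\theta)\in\operatorname{conv}A\times S$ with $x\cdot\theta=h_A(\theta)$. Both coordinates are 1-Lipschitz in $y$, and*
$$|y-y'|\lesssim|x_y-x_{y'}|+|\theta_y-\theta_{y'}| .$$

*(b) We have $0\le(x_y-x_{y'})\cdot\theta_y\le|y-y'|^2$.*

*(c) For $0<\epsilon\le1$, there is $A'\subset A$ with $|A'|\lesssim\epsilon^{-(d-1)/2}$ and $h_{A'}\ge h_A-\epsilon$ on $S$. In particular, $N(A+a,\epsilon)\lesssim\epsilon^{-(d-1)/2}$.*

*Proof.* (a) The nearest-point condition says precisely that $x_y$ maximizes $x\cdot\theta_y$. Conversely, a maximizing pair $(x,\theta)$ comes from $y=x+\lambda\theta$, where
$$\lambda=-x\cdot\theta+\sqrt{(x\cdot\theta)^2+4-|x|^2}.$$
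This expression is Lipschitz in $(x,\theta)$. For projection onto a convex set, both $x_y$ and $y-x_y$ are 1-Lipschitz. Normalization is 1-Lipschitz on vectors of length at least one.

(b) Since $(x_y-x_{y'})\cdot\theta_{y'}\le0$, the quantity in question is at most $(x_y-x_{y'})\cdot(\theta_y-\theta_{y'})$. Now use (a).

(c) Partition $2S$ into $\lesssim\epsilon^{-(d-1)/2}$ cells of diameter at most $\sqrt\epsilon$. From each cell containing some $y$ with $x_y\in A$, keep one such $x_y$. Apply (b). ∎

A *cap* with centre $p\in S$ and radius $\rho$ is the set of points of $S$ at angle at most $\rho$ from $p$. The next lemma approximates a union of nearby caps of similar size. Only its boundary has to be resolved, which saves one dimension.

**Lemma 10.** *Let $0<\alpha\le1$ and $\gamma>0$. Consider a family of caps whose radii satisfy $\alpha/2<\sin\rho\le\alpha$ and whose centres lie in a set of diameter $\lesssim\alpha$. There are $\lesssim1+(\alpha/\gamma)^{(d-2)/2}$ members which cover the union of the family once their radii are increased by $\gamma$.*

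*Proof.* After splitting into boundedly many subfamilies, we may assume that all centres are within $\alpha/4$ of a point $e\in S$. Write a centre as $p_0e+v$ with $v\perp e$. Then $p_0\ge3/4$ and $|v|\le\frac12\sin\rho$, so the cap contains $e$ but not $-e$.

For a unit vector $\omega\perp e$ and $t\in[0,\pi]$, the point $e\cos t+\omega\sin t$ therefore belongs to the cap exactly when $t\le F(v\cdot\omega)$, where
$$F(s)=\arctan\frac s{p_0}+\arccos\frac{\cos\rho}{\sqrt{p_0^2+s^2}} .$$
We compute
$$F'(s)=\frac1{p_0^2+s^2}\left(p_0+\frac{s\cos\rho}{\sqrt{\sin^2\rho-|v|^2+s^2}}\right).$$
Since $\sin^2\rho-|v|^2\ge3\alpha^2/16$, we have $|F'|\lesssim1$ and $|F''|\lesssim1/\alpha$ for $|s|\le\alpha$.

It suffices to approximate the supremum of the functions $\omega\mapsto F(v\cdot\omega)$ within $\gamma$ by the maximum of few of them. For $d=2$ there are two values of $\omega$, so two caps suffice.

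For $d\ge3$, cover the unit sphere of $e^\perp$ by boundedly many smooth charts $\omega(z)$, with $z\in[-1,1]^{d-2}$. On each chart, the functions
$$f(z)=\alpha^{-1}F(v\cdot\omega(z))+C|z|^2$$
are convex and have uniformly bounded gradients, for a suitable common $C$.

Put $\tau=\gamma/\alpha$. For each $z$, choose a function $f_z$ that is within $\tau/3$ of the supremum at $z$, and set $q_z=\nabla f_z(z)$. Convexity gives
$$f_{z'}(z)\ge f_z(z')-\tfrac\tau3+q_{z'}\cdot(z-z')\ge f_z(z)-\tfrac\tau3-(q_z-q_{z'})\cdot(z-z').$$
The last inner product is at most $\frac14|(z+q_z)-(z'+q_{z'})|^2$.

The points $z+q_z$ lie in a bounded subset of $\mathbb R^{d-2}$. Divide it into $\lesssim1+\tau^{-(d-2)/2}$ cells of diameter at most $\sqrt\tau$, and keep one $f_z$ for each occupied cell. The total error is at most $\frac\tau3+\frac\tau3+\frac\tau4<\tau$. ∎

For $\alpha\in\{1,\frac12,\frac14,\dots\}$, fix a maximal $\alpha$-separated set $Y_\alpha\subset2S$. A ball of radius $r\ge\alpha$ contains $\lesssim(r/\alpha)^{d-1}$ of its points. For $0<b\le2$, call $y\in Y_\alpha$ *critical for $(a,b)$* if
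$$|x_y+a-b\theta_y|\le6\alpha,\qquad|(x_y+a)\cdot\theta_y-b|\le6\alpha^2 . \tag{3}$$
This says that $\operatorname{conv}(A+a)$ is almost tangent to $bS$ at $x_y+a$.

Let $n_\alpha(a,b)$ be the number of critical points, with $n_\alpha(a,b)=0$ for $b\notin(0,2]$. Put $n_\alpha(a)=\max_bn_\alpha(a,b)$. If $y$ and $y'$ are critical for the same pair, then (3) and Lemma 9(a) give
$$|y-y'|\lesssim|\theta_y-\theta_{y'}|+\alpha . \tag{4}$$
Finally, let $D_\epsilon$ be the set of scales $\alpha=2^{-j}$ in $[\sqrt\epsilon/4,1]$.

**Lemma 11.** *For all $a\in B$, $b\in\mathbb R$ and $0<\epsilon\le1$,*
$$N_b(A+a,\epsilon)\lesssim\epsilon^{-\frac{d-2}2}\sum_{\alpha\in D_\epsilon}\alpha^{d-2}\big(1+n_\alpha(a,b)\big).$$

*Proof.* For a nonzero arm $w$ with $|w|\ge|b|$, the set $\{\theta:w\cdot\theta\ge b\}$ is a cap with centre $w/|w|$ and $\cos\rho=b/|w|$. Define the scale of $w$ as the least $\alpha\in D_\epsilon$ with $\sin\rho\le\alpha$. Let $\alpha_0=\min D_\epsilon$, so that $\alpha_0<\sqrt\epsilon/2$.

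Enlarge a cap of scale $\alpha$ by $\gamma=\epsilon/(8\alpha)$. On the enlarged cap,
$$w\cdot\theta\ge b-2\alpha\gamma-\gamma^2\ge b-\epsilon .$$
Lemma 10 therefore gives the following fact.

$(*)$ *Take any group of arms of one scale $\alpha>\alpha_0$ whose cap centres are within $C\alpha$ of each other. Then $\lesssim(\alpha^2/\epsilon)^{(d-2)/2}$ of them suffice to reach index $b-\epsilon$ throughout the union of their caps.*

**Levels $b\le0$.** An arm with $|w|\le|b|+\epsilon$ is a cover by itself. If there is none, every arm has $\sin^2\rho\ge1-|b|/|w|\ge\epsilon/2$, so its scale exceeds $\alpha_0$. The complement of its cap has centre $-w/|w|$ and radius $\pi-\rho\le2\alpha$.

If two complements are disjoint, the two arms form a cover. Otherwise, all centres of scale $\alpha$ are within $4\alpha$ of each other. We then apply $(*)$ once for each scale.

**Levels $b>0$.** We may assume $b\le2$. For each $\theta$ with $h_{A+a}(\theta)\ge b$, fix an optimal arm $w$ and let $\alpha$ be its scale. Now $\rho\le\pi/2$, so $\rho\le2\alpha$ and
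$$b\le w\cdot\theta\le|w|\le b+2\alpha^2,\qquad|w-b\theta|^2\le|w|^2-b^2\le4\alpha^2 . \tag{5}$$
For every $\theta'\in S$ we also have the identity
$$w\cdot\theta'=w\cdot\theta+(w-b\theta)\cdot(\theta'-\theta)-\tfrac b2|\theta'-\theta|^2 . \tag{6}$$

By Lemma 9(a), $(w-a,\theta)=(x_{y'},\theta_{y'})$ for some $y'\in2S$. Assign $\theta$ to a point $y\in Y_\alpha$ with $|y-y'|\le\alpha$. This point is critical. Indeed, (5) and the Lipschitz bounds give $|x_y+a-b\theta_y|\le5\alpha$. Lemma 9(b), together with (5) and (6) at $\theta'=\theta_y$, gives the second inequality of (3).

There are thus at most $n_\alpha(a,b)$ groups of scale $\alpha$. In the group of $y$, all parameters and all cap centres are within $3\alpha$ of $\theta_y$. For $\alpha>\alpha_0$, apply $(*)$ to each group.

For $\alpha=\alpha_0$, split each group into boundedly many sets of parameters of diameter at most $\alpha_0$. By (5) and (6), the optimal arm of one parameter in such a set has index at least $b-3\alpha_0^2\ge b-\epsilon$ on the whole set. Summing over groups and scales finishes the proof. ∎

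A tangency with $bS$ corresponds to a normal of $\operatorname{conv}A$ passing through $-a$. The next argument is a discrete version of the fact that a convex body has finitely many normals through a point on average; see [17].

*Proof of Theorem 5.* Let $\nu$ be the image of the product measure on $2S\times[0,3]$ under the map $(y,b)\mapsto b\theta_y-x_y$. It is a finite measure on $\mathbb R^d$.

If $y$ is critical for $(a,b)$, the set $\{y':|y'-y|<\alpha/2\}\times[b,b+\alpha]$ is mapped into $a+C\alpha B$. These sets are disjoint for distinct $y$, and each has measure $\gtrsim\alpha^d$. Hence
$$\sup_\alpha n_\alpha(a)\lesssim\sup_{r>0}\frac{\nu(a+rB)}{r^d}.$$
By the Hardy–Littlewood maximal inequality, the set of $a$ where the right side exceeds $\lambda$ has volume $\lesssim\nu(\mathbb R^d)/\lambda$. Thus $\sup_\alpha n_\alpha(a)<\infty$ for almost every $a$.

For $A=S$ we have $x_y=\theta_y=y/2$. Condition (3) bounds the component of $a$ orthogonal to $\theta_y$ by $6\alpha$. If $a\ne0$, then $\theta_y$ is within $C\alpha/|a|$ of $\pm a/|a|$, and the supremum is again finite.

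Whenever it is finite, Lemma 11 gives $N(A+a,\epsilon)\lesssim_{A,a}\epsilon^{-(d-2)/2}$ for $d\ge3$, and $N(A+a,\epsilon)\lesssim_{A,a}\log(e/\epsilon)$ for $d=2$. Apply Lemma 8 with $\epsilon=g_T/T$. ∎

*Proof of Theorem 7.* The first claim follows from Lemmas 8 and 9(c) with $\epsilon=\epsilon_0$. Suppose now that $A$ is not round. We show that $N(A,\epsilon)=o(\epsilon^{-(d-1)/2})$.

Levels $b>1$ need no arms, and Lemma 11 handles $b\le0$. For the remaining levels, fix $\beta\in(0,\frac12)$.

Let $0<b\le\beta$. A rescaling of Lemma 9(c) replaces $A\cap2\beta B$ by $\lesssim1+(\beta/\epsilon)^{(d-1)/2}$ arms. All other arms have $0<\cos\rho<\frac12$, and hence scale $1$. By $(*)$, they contribute $\lesssim\epsilon^{-(d-2)/2}$ arms.

Let $\beta\le b\le1$. The Lipschitz bounds give
$$\alpha^{d-1}n_\alpha(0,b)\lesssim\operatorname{area}\{y\in2S:|x_y-b\theta_y|\le C\alpha\}.$$
We claim that this area tends to zero with $\alpha$, uniformly in $b$. Otherwise, choose $\alpha_k\to0$ and $b_k\to b\ge\beta$ along which it stays bounded below. By continuity of measure, $Z=\{y:x_y=b\theta_y\}$ has positive area. On $Z$ we have $\theta_y=y/2$ and $h_A(\theta_y)=b$, so $A$ is round. This is a contradiction.

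The sum in Lemma 11 is therefore $o(\epsilon^{-1/2})$, uniformly for $b\in[\beta,1]$. Combining the cases gives
$$\limsup_{\epsilon\to0}\epsilon^{(d-1)/2}N(A,\epsilon)\lesssim\beta^{(d-1)/2}.$$
Let $\beta\to0$. Lemma 8 with $\epsilon=\tau\epsilon_0$ now gives $\limsup_T\mathrm{Reg}_T(A)/(T\epsilon_0)\lesssim\tau$ for every $\tau\in(0,1)$. ∎

To obtain the sharp dependence on $\delta$, we also use that the critical points share the same level $b$. We count triples of them, in the spirit of Kaufman's pair count for projections [18].

**Lemma 12.** *Let $a$ be uniform on $\delta B$, with $0<\delta\le1$. There is a constant $C_1$ such that, for $s\ge C_1\alpha$,*
$$\mathbb E\,n_\alpha(a)^3\lesssim(s/\alpha)^{3(d-1)}+\delta^{-2}\alpha^{5-d}\,\Sigma^2,\qquad \Sigma=\max_{y\in Y_\alpha}\sum_{\substack{y'\in Y_\alpha\\|y-y'|\ge s}}|y-y'|^{-3/2}.$$

*Proof.* For a triple $(y_1,y_2,y_3)$ in $Y_\alpha$, write $x_i=x_{y_i}$, $\theta_i=\theta_{y_i}$ and $\ell_{ij}=|y_i-y_j|$. Call the triple *spread* if $\ell_{ij}\ge s$ and $|\theta_i-\theta_j|\ge c\,\ell_{ij}$ for all $i\ne j$. This property does not depend on $a$. By (4), we can choose $c$ and $C_1$ so that any three points which are critical for the same $(a,b)$, and at mutual distances at least $s$, are spread.

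Let $X$ count the spread triples for which the three numbers $(x_i+a)\cdot\theta_i$ differ by at most $12\alpha^2$. Put $n=n_\alpha(a)$, and consider a maximizing level $b$. Of its $n^3$ ordered triples of critical points, $\lesssim n^2(s/\alpha)^{d-1}$ contain a pair at distance less than $s$. All the others are counted by $X$. Hence
$$n^3\lesssim(s/\alpha)^{3(d-1)}+X .$$

Fix a spread triple. The triangle $\theta_1\theta_2\theta_3$ is inscribed in a circle of radius at most one. Its area is therefore at least a quarter of the product of its sides, which is $\gtrsim\ell_{12}\ell_{13}\ell_{23}$.

If the triple is counted by $X$, then $a\cdot(\theta_2-\theta_1)$ and $a\cdot(\theta_3-\theta_1)$ lie in fixed intervals of length $24\alpha^2$. The projection of $a$ onto the span of these two differences thus lies in a parallelogram of area $\lesssim\alpha^4/(\ell_{12}\ell_{13}\ell_{23})$. That projection has density $\lesssim\delta^{-2}$.

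Label the triple so that $\ell_{23}$ is its largest distance. The probability that it is counted is then
$$\lesssim\delta^{-2}\alpha^4(\ell_{12}\ell_{13})^{-3/2}.$$
Sum over $y_2$ and $y_3$, and then over the $\lesssim\alpha^{1-d}$ choices of $y_1$. ∎

For $\delta\le\epsilon_0$, Theorem 6 follows from Lemmas 8 and 9(c). For $\delta>\epsilon_0$, we take $\epsilon=r_T(\delta)/T\le\delta$. By Lemma 8, it remains to prove
$$\mathbb E\,N(A+a,\epsilon)\lesssim T\epsilon^2 . \tag{7}$$

### 3.3 The case $d=2$

*Proof of (7).* Summing over dyadic distances gives $\Sigma\lesssim\alpha^{-1}s^{-1/2}$. With $s=C_1\alpha/\sqrt\delta$, both terms in Lemma 12 are $\lesssim\delta^{-3/2}$. We also have $n_\alpha(a)\le|Y_\alpha|\lesssim1/\alpha$. Jensen's inequality and Lemma 11 yield
$$\mathbb E\,N(A+a,\epsilon)\lesssim\sum_{\alpha\in D_\epsilon}\min\{\alpha^{-1},\delta^{-1/2}\}\lesssim\delta^{-1/2}\log(e\delta/\epsilon).$$
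By (2), this is $\lesssim T\epsilon^2$. ∎

The same lemmas determine the rate for analytic curves whose optimal index has a degenerate critical point. Write $h(\varphi)=h_A(\cos\varphi,\sin\varphi)$.

**Proposition 13.** *Let $A\subset B$ be a compact planar set for which $h$ is real analytic and nonconstant, with $h+h''>0$. Suppose that the largest order of a zero of $h'$ is $m-1$, where $m\ge3$. Then, for all sufficiently large $T$,*
$$\mathrm{Reg}_T(A)\asymp_A T^{\frac{3m-2}{5m-2}} .$$

Every $m\ge3$ occurs: take $h=\frac12+\tau\sin^m\varphi$ with $\tau>0$ small. As $m\to\infty$, the exponents increase to the value $\frac35$ of [1].

*Proof.* All constants in this proof may depend on $A$. Choose $\epsilon=T^{-2m/(5m-2)}$, so that $T\epsilon^2=\epsilon^{1/m-1/2}$.

The circle splits into finitely many arcs on which $h$ is monotone. On a subarc of length $\ell$, we have $\int|h'|\gtrsim\ell^m$. Hence $\{|h-b|\le t\}$ has measure $\lesssim t^{1/m}$, uniformly in $b$.

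If $y$ is critical for $(0,b)$, then $|h-b|\le6\alpha^2$ and $|h'|\le6\alpha$ at the angle of $\theta_y$. Thus $|h-b|\lesssim\alpha^2$ on the surrounding arc of length $\alpha$. These arcs have bounded overlap by (4), so $n_\alpha(0)\lesssim\alpha^{2/m-1}$. Lemma 11 gives $N(A,\epsilon)\lesssim\epsilon^{1/m-1/2}$, and Lemma 8 gives the upper bound.

For the lower bound, let the angle of $\theta$ be uniform within $\epsilon^{1/m}$ of a zero of $h'$ of order $m-1$. Let $b$ be the minimum of $h$ on this arc, so that $h\le b+C\epsilon$ there. If one arm has index above $b-\epsilon$ at two angles $\varphi\pm t$ of the arc, its index at $\varphi$ exceeds $(b-\epsilon)/\cos t$. Therefore
$$h(\varphi+t)+h(\varphi-t)-2h(\varphi)\cos t\lesssim\epsilon .$$
The left side equals $(h+h'')(\varphi)\,t^2+O(t^4)$, so $|t|\lesssim\sqrt\epsilon$. Thus (1) holds with $N\gtrsim\epsilon^{1/m-1/2}$. ∎

### 3.4 The case $d\ge3$

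*Proof of (7).* Since $d-1>\frac32$, summing over dyadic distances gives $\Sigma\lesssim\alpha^{1-d}$. Take $s=C_1\alpha$ in Lemma 12. Together with Jensen's inequality and $n_\alpha(a)\lesssim\alpha^{1-d}$, this gives
$$\alpha^{d-2}\,\mathbb E\,n_\alpha(a)\lesssim\min\{\alpha^{-1},\ \alpha^{1/3}\delta^{-2/3}\}.$$
The right side is largest at $\alpha=\sqrt\delta$ and decays geometrically over the scales on both sides. Its sum over all scales is therefore $\lesssim\delta^{-1/2}$. Since also $\sum_\alpha\alpha^{d-2}\lesssim1$, Lemma 11 and (2) give
$$\mathbb E\,N(A+a,\epsilon)\lesssim\delta^{-1/2}\epsilon^{-(d-2)/2}=T\epsilon^2 .$$
This completes the proof of Theorem 6. ∎
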